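# A time-domain validity proof for planar non-reversible Gaussian process kernels

Claude

*Autonomous unpublished manuscript*

## Abstract

Non-reversible Gaussian process priors can be built by coupling two outputs through the Hilbert transform of a scalar covariance $f$, with a coupling strength $\alpha$. Rutten, Bernacchia, Sahani and Hennequin (2020) showed that the resulting kernel is valid for $|\alpha|\le 1$. The proofs known to us rest on a spectral representation of $f$. Here we work directly from the definition of positive definiteness, using a single lemma: convolution with a positive mixture of rotations, such as the Cauchy kernel, preserves positive definiteness. For every continuous $f$, the lemma gives both the existence of the Hilbert transform and the validity of the kernel. Together with Cauchy's integral theorem, it shows that $|\alpha|\le1$ is also necessary, provided that $f$ is not constant and the instantaneous covariance is non-singular. We also recover the formula for the non-reversibility index when $f$ is square integrable. Neither Bochner's theorem nor Fourier inversion is used.

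## 1 Introduction

Trajectories of a dynamical system usually look different when played backwards. To express this in a Gaussian process (GP) prior, Rutten et al. (2020) added an odd term to a separable two-output covariance. Their main theoretical result identifies how large this term can be, and how much non-reversibility it produces.

One class of proofs analyses the kernel frequency by frequency. The original paper computes its generalized eigenfunctions. The shortest argument we know applies the matrix-valued form of Bochner's theorem (Cramér, 1940), which reduces the question to a $2\times2$ determinant. This is also the route to validity for related models in spatial statistics (Yarger et al., 2023; Yarger, 2026).

A second class constructs a process with the required covariance, either by filtering white noise (Rutten et al., 2020, Section 3.3) or by pairing a process with its own Hilbert transform (Dugundji, 1958; see also Ambrogioni and Maris, 2016). Both classes need a spectral representation of $f$, together with the identification of the Hilbert transform as a multiplier on that spectrum.

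We show that neither ingredient is needed. The function $f+i\mathcal H[f]$ is a limit of convolutions of $f$ with Cauchy kernels, and a short averaging argument shows that these convolutions are positive definite. Both directions of the theorem then follow from the identity

$$f+i\alpha\mathcal H[f]=\alpha\,(f+i\mathcal H[f])+(1-\alpha)\,f .$$

For $0\le\alpha\le1$, this is a convex combination of covariances. For $\alpha>1$ and non-constant $f$, an explicit test function annihilates the first term and exposes the negative coefficient of the second.

## 2 Background: planar non-reversible kernels

**Notation** A function $\varphi:\mathbb R\to\mathbb C$ is *positive definite* (p.d.) if

$$\sum_{a,b}\bar z_a z_b\,\varphi(t_b-t_a)\ge0$$

for all finite families $t_a\in\mathbb R$, $z_a\in\mathbb C$. Taking one or two points shows that $\varphi(-\tau)=\overline{\varphi(\tau)}$ and $|\varphi(\tau)|\le\varphi(0)$. Non-negative combinations, complex conjugates and pointwise limits of p.d. functions are p.d. A real matrix-valued function $K$ with $K(-\tau)=K(\tau)^\top$ is a *valid covariance* if $\sum_{a,b}\boldsymbol v_a^\top K(t_b-t_a)\boldsymbol v_b\ge0$ for all real vectors $\boldsymbol v_a$. Integrals over $\mathbb R$ are understood as $\lim_{R\to\infty}\int_{-R}^R$, and $(k*\varphi)(\tau)=\int k(s)\varphi(\tau-s)\,ds$.

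Throughout, $f$ is a continuous real p.d. function, hence even and bounded. Its Hilbert transform is the principal value

$$\mathcal H[f](\tau)=\lim_{y\downarrow0}\mathcal H_y[f](\tau),\qquad \mathcal H_y[f](\tau)=\frac1\pi\int_{|s|>y}\frac{f(\tau-s)}{s}\,ds .$$

Given $\sigma_1,\sigma_2\ge0$, $|\rho|\le1$ and $\alpha\in\mathbb R$, the kernel of Rutten et al. (2020, Eq. 9) is

$$K(\tau)=A^+f(\tau)+\alpha A^-\mathcal H[f](\tau),\tag{1}$$

with

$$A^+=\begin{pmatrix}\sigma_1^2&\sigma_1\sigma_2\rho\\ \sigma_1\sigma_2\rho&\sigma_2^2\end{pmatrix},\qquad A^-=\sigma_1\sigma_2\sqrt{1-\rho^2}\,J,\qquad J=\begin{pmatrix}0&1\\-1&0\end{pmatrix}.$$

Their non-reversibility index $\zeta\ge0$ is defined by

$$\zeta^2=\frac{\int\|K(\tau)-K(-\tau)\|_{\rm F}^2\,d\tau}{\int\|K(\tau)+K(-\tau)\|_{\rm F}^2\,d\tau}.\tag{2}$$

## 3 Validity in the time domain

**Theorem.** *Let $f$ be a continuous real p.d. function. Then $\mathcal H[f]$ exists everywhere and is continuous and odd. Moreover:*

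1. *If $|\alpha|\le1$, then $K$ is a valid covariance.*
2. *If $f$ is not constant and $A^-\ne0$, then $K$ is valid only if $|\alpha|\le1$.*
3. *If $f$ is non-zero and square integrable and $\sigma_1,\sigma_2>0$, then*
$$\zeta=|\alpha|\left[\frac{2(1-\rho^2)}{(\sigma_1/\sigma_2)^2+(\sigma_2/\sigma_1)^2+2\rho^2}\right]^{1/2}.$$
4. *If $f$ is not constant, $A^-\neq0$ and $|\alpha|=1$, then the centred GP on $\mathbb R$ with covariance $K$ and its time reversal have mutually singular laws.*

In the cases excluded from part 2, $K$ does not depend on $\alpha$. The integrability assumption in part 3 is what makes Eq. 2 meaningful. Taking $\sigma_1=\sigma_2$ and $\rho=0$ gives $\zeta=|\alpha|$, so every index in $[0,1]$ is attained.

We prove parts 1 and 2 in this section. Parts 3 and 4 follow from the same construction and are proved in Appendices A and B.

### 3.1 Convolution with a mixture of rotations

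**Lemma.** *Let $k(s)=\int_0^\infty w(r)e^{irs}\,dr$, where $w\ge0$ is integrable. If $\varphi$ is continuous and p.d., and $k*\varphi$ exists everywhere, then $k*\varphi$ is p.d.*

*Proof.* For fixed $r$ and $T$, the function

$$\tau\mapsto\int_0^T\!\!\int_0^T e^{ir(u-v)}\varphi(\tau-u+v)\,du\,dv$$

is p.d. Indeed, the Riemann sums for its quadratic form are quadratic forms of $\varphi$, at the points $t_a-u$ with weights proportional to $z_ae^{iru}$. Multiplying by $w(r)/T$ and integrating over $r$ shows that

$$\int_{-T}^T\Big(1-\frac{|s|}T\Big)k(s)\varphi(\tau-s)\,ds=\frac1T\int_0^T\!\left[\int_{-R}^Rk(s)\varphi(\tau-s)\,ds\right]dR$$

is p.d. in $\tau$. As $T\to\infty$, this average tends to $(k*\varphi)(\tau)$. ∎

We apply the Lemma to the Cauchy kernels

$$c_y(s)=\frac1{\pi(y-is)}=\frac1\pi\int_0^\infty e^{-yr}e^{irs}\,dr,\qquad y>0,$$

and to the differences $c_y-c_{y'}$ with $y<y'$, whose weights are also non-negative.

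### 3.2 The extreme kernel

For $z=\tau+iy$ with $y>0$, set

$$F(z)=(c_y*f)(\tau)=\frac i\pi\int\frac{f(u)}{z-u}\,du=\frac{2iz}\pi\int_0^\infty\frac{f(u)}{z^2-u^2}\,du .$$

Recentring the window of integration costs $O(1/R)$, and the last equality holds because $f$ is even. The last integral converges absolutely and locally uniformly, so $F$ is well defined and holomorphic. The substitution $s=yv$ gives

$$F(iy)=\frac1\pi\int\frac{f(yv)}{1+v^2}\,dv\tag{3}$$

and

$$F(\tau+iy)-i\mathcal H_y[f](\tau)=\frac1\pi\int\left[\frac1{1-iv}-\frac{i\,\mathbf 1_{|v|>1}}{v}\right]f(\tau-yv)\,dv .\tag{4}$$

The bracket is absolutely integrable, with real part $1/(1+v^2)$ and odd imaginary part, so its integral is $\pi$. In particular, the integral defining $\mathcal H_y[f]$ converges. By dominated convergence, Eq. 3 tends to $f(0)$ and Eq. 4 tends to $f(\tau)$ as $y\downarrow0$.

By the Lemma, $F(\cdot+iy)$ is p.d., and so is $F(\cdot+iy)-F(\cdot+iy')$ for $y<y'$. A p.d. function is bounded by its value at zero, so

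$$|F(\tau+iy)|\le F(iy)\le f(0),\qquad |F(\tau+iy)-F(\tau+iy')|\le F(iy)-F(iy').$$

The last bound tends to zero as $y,y'\downarrow0$. Hence $F(\cdot+iy)$ converges uniformly to a continuous p.d. function $\Phi$. Eq. 4 now shows that $\mathcal H[f]$ exists and that

$$\Phi=f+i\mathcal H[f]\quad\text{is p.d.}\tag{5}$$

Thus $\mathcal H[f]$ is continuous, and it is odd because $\Phi(-\tau)=\overline{\Phi(\tau)}$.

### 3.3 The admissible range of $\alpha$

Define

$$\varphi_\alpha=f+i\alpha\mathcal H[f]=\alpha\Phi+(1-\alpha)f,\qquad L=\begin{pmatrix}\sigma_1&0\\ \sigma_2\rho&\sigma_2\sqrt{1-\rho^2}\end{pmatrix}.\tag{6}$$

Since $LL^\top=A^+$ and $LJL^\top=A^-$, we have $K=L\,(fI+\alpha\mathcal H[f]J)\,L^\top$. Writing $L^\top\boldsymbol v_a=(p_a,q_a)^\top$ and $z_a=p_a-iq_a$ gives

$$\sum_{a,b}\boldsymbol v_a^\top K(t_b-t_a)\boldsymbol v_b=\sum_{a,b}\bar z_az_b\,\varphi_\alpha(t_b-t_a).$$

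So $K$ is valid if $\varphi_\alpha$ is p.d. The converse holds when $L$ is invertible, that is, when $A^-\ne0$. Since $\varphi_{-\alpha}=\overline{\varphi_\alpha}$, it suffices to consider $\alpha\ge0$.

**Sufficiency** For $0\le\alpha\le1$, Eq. 6 expresses $\varphi_\alpha$ as a convex combination of the p.d. functions $\Phi$ and $f$. This proves part 1.

**Necessity** Suppose that $f$ is not constant. Then $F(i)<f(0)$ by Eq. 3, so we can fix $y\in(0,1)$ such that $\delta=F(iy)-F(i)>0$. Take the test function

$$g(s)=c_y(s)-c_1(s)=\frac{1-y}{\pi(y-is)(1-is)} .$$

It is $O(|s|^{-2})$ and has no poles in the closed upper half-plane. On that half-plane, $F$ is bounded and continuous, with boundary values $\Phi$. Cauchy's theorem on large half-discs gives the first of the identities

$$\int g(s)\Phi(s-t)\,ds=0\quad(t\in\mathbb R),\qquad\int g(s)f(s)\,ds=\delta,\tag{7}$$

and the second follows from the definition of $F$. If $\varphi_\alpha$ is p.d., then so is $g*\overline{\varphi_\alpha}$, by the Lemma. Its value at zero must be non-negative:

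$$0\le\int g(s)\varphi_\alpha(s)\,ds=(1-\alpha)\,\delta .$$

Therefore $\alpha\le1$. This proves part 2. ∎

### 3.4 Higher-dimensional priors

A valid planar kernel remains valid when it is placed on two of $M$ coordinates, and sums of valid kernels are valid. Part 1 therefore also covers the $M$-output superpositions of Rutten et al. (2020, Eq. 15), whenever each scalar kernel is continuous and each coupling has modulus at most one.

## 4 Discussion

The Cauchy kernel appears among the examples of Rutten et al. (2020), as the Hilbert pair $(1+\tau^2)^{-1}$ and $\tau(1+\tau^2)^{-1}$. Our argument shows that the validity of this one example implies that of all the others, by convolution and a limit. It treats kernels without a spectral density, such as the cosine, in the same way as the squared exponential.

The simplification lies in how much has to be proved. A reader who grants the matrix-valued Bochner theorem and the multiplier formula can finish with a determinant, in fewer lines than Section 3. Those results, however, carry the analytic work. Section 3 replaces them with one averaging lemma and one limit, adding Cauchy's theorem for the converse. Appendix D gives a closer comparison and the origins of the individual steps.

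Continuity of $f$ is implicit in the spectral proofs, and it is no real restriction for part 1. A measurable p.d. function is the sum of a continuous p.d. function and a p.d. function that vanishes almost everywhere (Crum, 1956). The second summand leaves $\mathcal H[f]$ unchanged and adds a valid term to $K$.

## References

Ambrogioni, L. and Maris, E. (2016). Complex-valued Gaussian process regression for time series analysis. arXiv:1611.10073.

Calderón, A. P. (1968). Ergodic theory and translation-invariant operators. *Proc. Natl. Acad. Sci. USA*, 59:349–353.

Cotlar, M. (1955). A unified theory of Hilbert transforms and ergodic theorems. *Rev. Mat. Cuyana*, 1:105–167.

Cramér, H. (1940). On the theory of stationary random processes. *Ann. of Math.*, 41:215–230.

Crum, M. M. (1956). On positive-definite functions. *Proc. London Math. Soc. (3)*, 6:548–560.

Dugundji, J. (1958). Envelopes and pre-envelopes of real waveforms. *IRE Trans. Inform. Theory*, 4:53–57.

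Gil-Pelaez, J. (1951). Note on the inversion theorem. *Biometrika*, 38:481–482.

Laeng, E. (2010). A simple real-variable proof that the Hilbert transform is an $L^2$-isometry. *C. R. Math. Acad. Sci. Paris*, 348:977–980.

Norvidas, S. (2020a). A note on harmonic continuation of characteristic function. arXiv:2009.04449.

Norvidas, S. (2020b). A note on analytic continuation of characteristic functions. arXiv:2009.04492.

Riesz, M. (1928). Sur les fonctions conjuguées. *Math. Z.*, 27:218–244.

Rutten, V. M. S., Bernacchia, A., Sahani, M. and Hennequin, G. (2020). Non-reversible Gaussian processes for identifying latent dynamical structure in neural data. *Advances in Neural Information Processing Systems*, 33.

Yarger, D. (2026). Connecting reflective asymmetries in multivariate spatial and spatio-temporal covariances. arXiv:2601.20132.

Yarger, D., Stoev, S. and Hsing, T. (2023). Multivariate Matérn models – a spectral approach. arXiv:2309.02584.

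# Appendix

## A Value of the non-reversibility index

Here we prove part 3. Since $f$ is even and $\mathcal H[f]$ is odd, Eq. 2 becomes

$$\zeta^2=\alpha^2\,\frac{\|A^-\|_{\rm F}^2}{\|A^+\|_{\rm F}^2}\,\frac{\|\mathcal H[f]\|_2^2}{\|f\|_2^2},$$

where $\|A^-\|_{\rm F}^2=2\sigma_1^2\sigma_2^2(1-\rho^2)$ and $\|A^+\|_{\rm F}^2=\sigma_1^4+\sigma_2^4+2\sigma_1^2\sigma_2^2\rho^2$. The claim thus reduces to the classical identity $\|\mathcal H[f]\|_2=\|f\|_2$, which we derive for completeness.

Apply Cauchy's formula to the bounded function $F(z)^2/(z+iy)$ at the point $iy$, and take real parts. This gives

$$\int\frac{f(s)^2-\mathcal H[f](s)^2}{1+s^2/y^2}\,ds=\pi y\,F(iy)^2 .\tag{8}$$

For any $B>0$, split the integral $F(iy)=\frac1\pi\int\frac{y f(s)}{y^2+s^2}\,ds$ at $|s|=B$ and apply the Cauchy–Schwarz inequality to the outer part:

$$\sqrt y\,F(iy)\le\frac{2Bf(0)}{\pi\sqrt y}+\left(\frac1{2\pi}\int_{|s|>B}f(s)^2\,ds\right)^{1/2}.$$

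Letting $y\to\infty$ and then $B\to\infty$ shows that the right side of Eq. 8 tends to zero. Monotone convergence, applied separately to the two terms on the left, gives $\|\mathcal H[f]\|_2=\|f\|_2$. ∎

## B Singularity under time reversal

Here we prove part 4. Applying $L^{-1}$ to the process, we may assume that $L=I$. Time reversal replaces $\alpha$ by $-\alpha$, so we must separate the laws with $\alpha=1$ and $\alpha=-1$.

With the convention $K(\tau)=\mathbb E[\boldsymbol x(t)\boldsymbol x(t+\tau)^\top]$, the process $\xi=x_1+ix_2$ satisfies $\mathbb E[\overline{\xi(t)}\,\xi(s)]=2\varphi_\alpha(s-t)$. Take $g$ and $\delta$ from Section 3.3, and form the mean-square integral $\Lambda=\int g(s)\xi(s)\,ds$. Then

$$\mathbb E\big[\overline{\xi(t)}\,\Lambda\big]=2\int g(s)\varphi_\alpha(s-t)\,ds .$$

For $\alpha=1$, this vanishes for every $t$ by Eq. 7, so $\Lambda=0$ almost surely. For $\alpha=-1$ and $t=0$, it equals $4\delta>0$. In that case $\Lambda$ is a centred Gaussian variable with positive variance, so $\Lambda\ne0$ almost surely.

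Choose Riemann sums $\Lambda_n$ that converge to $\Lambda$ in mean square under both laws. Pass to a subsequence that converges almost surely under both. The event $\{\Lambda_n\to0\}$ then has probability one under the first law and zero under the second. ∎

This statement concerns whole trajectories. At finitely many times, both laws can have strictly positive densities.

## C Boundedness of the index and Kronecker decomposition

Rutten et al. (2020) also give two auxiliary results, which are not needed above but admit short time-domain proofs. Let $K\neq0$ be any continuous valid $M$-output covariance with square-integrable entries.

**The bound $\zeta\le1$** The denominator of Eq. 2 exceeds its numerator by $4\int\operatorname{Tr}[K(\tau)^2]\,d\tau$. Let $\boldsymbol x$ and $\boldsymbol x'$ be independent centred GPs with covariance $K$. The scalar process $\eta(t)=\boldsymbol x(t)^\top\boldsymbol x'(-t)$ has covariance $\operatorname{Tr}[K(\tau)^2]$, so

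$$\int\operatorname{Tr}[K(\tau)^2]\,d\tau=\lim_{T\to\infty}\frac1T\,\mathbb E\left[\Big(\int_0^T\eta(t)\,dt\Big)^2\right]\ge0 .$$

**The decomposition** The even part $K^+$ of $K$ takes symmetric values, and the odd part $K^-$ takes skew-symmetric values. Consider the linear maps $A\mapsto\operatorname{Tr}[A^\top K^\pm(\cdot)]$, from symmetric matrices to even $L^2$ functions and from skew-symmetric matrices to odd $L^2$ functions. Both domains are finite-dimensional. Their singular value decompositions give

$$K^\pm=\sum_\ell\lambda_\ell^\pm A_\ell^\pm f_\ell^\pm,$$

with $\lambda^\pm_\ell\ge0$, orthonormal matrices and orthonormal functions of the stated parities, and $M^2$ terms in total. Orthonormality then yields $\zeta^2=\sum_\ell(\lambda_\ell^-)^2/\sum_\ell(\lambda_\ell^+)^2$.

## D Relation to earlier proofs

Parts 1–3 of the Theorem are due to Rutten et al. (2020), and part 4 is a precise form of their observation that reversed samples have zero density. Their Appendix C treats $\sigma_1=\sigma_2=1$ and $\rho=0$, takes $f$ to have a strictly positive Fourier transform, and computes generalized eigenfunctions. Their Section 3.3 obtains sufficiency for general $\sigma_1,\sigma_2,\rho$ by filtering white noise. The extreme kernel in Eq. 5 is older. It is the covariance of an analytic signal, up to a factor (Dugundji, 1958), and Ambrogioni and Maris (2016) used it as a GP prior.

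In its shortest general form, the spectral proof has three analytic inputs:

- Bochner's theorem supplies a spectral measure $\mu$ for $f$.
- The Dirichlet integral identifies the principal value with the multiplier $-i\operatorname{sgn}\omega$.
- The matrix-valued Bochner theorem, including uniqueness, makes validity equivalent to positivity of $(A^+-i\alpha\operatorname{sgn}(\omega)A^-)\,\mu(d\omega)$.

Section 3 uses none of these. Complex exponentials enter only through the elementary integral for $c_y$, and no spectrum of $f$ is constructed.

The individual devices are classical. The Fejér average in the Lemma is the first step of a standard proof of Bochner's theorem. Similar averaging transfers inequalities for the Hilbert transform to stationary settings (Cotlar, 1955; Calderón, 1968). Eq. 4 is the usual Sokhotski–Plemelj computation, and the existence of $\mathcal H[f]$ is also a consequence of the inversion formula of Gil-Pelaez (1951). Squaring $F$ in Appendix A follows Riesz (1928), and a different Fourier-free proof of that isometry is given by Laeng (2010).

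The closest use of $F$ that we know is by Norvidas (2020a,b), who characterizes characteristic functions through monotonicity properties of their Poisson and Cauchy transforms on the imaginary axis. Our contribution is to combine these devices into a direct proof of existence, validity and sharpness for Eq. 1, which we have not found in the literature.
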